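# A Short Proof of Consistency for the 1D Envelope Algorithm When Its Output Is Well Defined

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-dimensional (1D) algorithm of Cook and Zhang estimates an envelope one direction at a time. We derive its Fisher consistency and its $\sqrt n$-consistency from one elementary inequality, assuming only that the subspace returned in the population does not depend on how ties are broken. This assumption, tacit in the original statements, cannot be weakened: whenever it fails, as it does in a $3\times3$ example, some $\sqrt n$-consistent inputs give an inconsistent output. After a change to one matrix in the algorithm, the same proof works without the assumption.

## 1 Introduction

An envelope is a subspace that separates the variation relevant to a multivariate analysis from variation that only adds noise. Cook et al. (2010) introduced the idea for multivariate linear regression, where estimation calls for a non-convex optimization over a Grassmann manifold. Cook and Zhang (2014), henceforth CZ, replaced that optimization by a sequence of problems in a single unit vector. Their main theorem, stated as their Propositions 5 and 6, is that this 1D algorithm returns the envelope in the population and estimates it at rate $\sqrt n$ from $\sqrt n$-consistent inputs. Later work on computation (Cook and Zhang 2018), dimension selection (Zhang and Mai 2017) and model averaging (Eck 2020) builds on the algorithm.

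The only earlier proof known to us is that of CZ. For Fisher consistency, they classify stationary points by eigenvectors, compare their values by concavity of the logarithm, and pass to envelopes of deflated matrices. For the rate, they use a separate argument, taking each direction through six conditions from Amemiya's (1985) theory of extremum estimators. Those conditions include uniform convergence, a unique optimum and a nonsingular limiting Hessian.

This article makes two contributions. The first is a shorter proof. Completing a square in the first-order condition bounds the component of each new direction that lies outside the envelope. With exact inputs the bound gives Fisher consistency, and with perturbed inputs it gives the rate. Individual directions never have to converge, so we need no Hessian, no uniqueness of the stepwise minimizers and no theory of extremum estimators.

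The second is the exact scope of the theorem. CZ speak of the end result of the algorithm as though it were unique, but do not list this as a hypothesis. We prove their theorem whenever that result is unique as a subspace. **Without this proviso the theorem is false**, and we show that it fails in every remaining case. Our proof therefore covers all the cases in which the theorem is true.

Section 2 recalls envelopes, and Section 3 gives two properties of the stepwise objective function. The consistency results are in Section 4. Section 5 treats the exceptional cases and Section 6 concludes. Proofs are in the Appendix, where Sections A.1–A.4 form the complete proof of the main theorem.

We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector. The column space of $A$ is $\mathrm{span}(A)$, and $P_A$ is the orthogonal projection onto it. The notations $A>0$ and $A\ge0$ mean that $A$ is symmetric and positive definite or semidefinite. The dimension $d$ is fixed throughout.

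## 2 Review of envelopes

Fix $d\times d$ matrices $M>0$ and $U\ge0$, and put $N=M+U$. The following definition is due to Cook et al. (2010).

**Definition 1.** A subspace $\mathcal R\subseteq\mathbb R^d$ *reduces* $M$ if $M\mathcal R\subseteq\mathcal R$. The *envelope* $\mathcal E=\mathcal E_M(U)$ is the smallest subspace that reduces $M$ and contains $\mathrm{span}(U)$.

Let $u=\dim\mathcal E$. We take $0<u<d$, since otherwise there is only one subspace of dimension $u$. Let $P$ be the projection onto $\mathcal E$ and let $Q=I-P$. Because $M$ is symmetric and $\mathcal E$ reduces it, $M$ commutes with $Q$. Also $QU=0$, so

$$QM=QN=MQ.\tag{2.1}$$

We let $\widehat M$ and $\widehat U$ denote symmetric estimates of $M$ and $U$, and we set

$$\widehat N=\widehat M+\widehat U,\qquad \epsilon=\|\widehat M-M\|+\|\widehat U-U\|.$$

Let $\lambda$ be the smallest eigenvalue of $M$. When $\epsilon\le\lambda/2$, all eigenvalues of $\widehat M$ and $\widehat N$ lie in $[\lambda/2,\,2\|N\|]$. We do not require $\widehat U\ge0$.

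## 3 The stepwise objective function and its properties

Let $0\le k<u$ and let $(G_k,G_{0k})$ be any $d\times d$ orthogonal matrix whose first block has $k$ columns. For $k=0$ that block is empty. For a $d\times d$ matrix $A$, write $A_k=G_{0k}^TAG_{0k}$. The stepwise objective function of CZ is the logarithm of

$$F_k(w)=(w^TM_kw)\,(w^TN_k^{-1}w),\qquad w\in\mathbb R^{d-k},\quad\|w\|=1.\tag{3.1}$$

Its sample version $\widehat F_k$ has $\widehat M$ and $\widehat N$ in place of $M$ and $N$.

The first property concerns the minimum value. The device in its proof, evaluation at the eigenvectors of $N_k$, comes from CZ.

**Proposition 1.** *If $U_k\ne0$, then $\min F_k<1$. If $U_k=0$, then every unit eigenvector of $M_k$ minimizes $F_k$.*

The second property is the inequality on which the article rests.

**Proposition 2.** *There is a constant $K$, depending only on $M$ and $U$, such that whenever $\epsilon\le\lambda/2$ and $w$ minimizes $\widehat F_k$, the vector $g=G_{0k}w$ satisfies*

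$$\{1-\widehat F_k(w)\}\,\|Qg\|\le K\,(\epsilon+\|QG_k\|).\tag{3.2}$$

Thus, if the minimum is below one, a new direction can leave the envelope only in proportion to the errors in the inputs and in the earlier directions. Bounding an angle by a residual divided by a gap is familiar from eigenvector perturbation theory (Davis and Kahan 1970), though we use no result from that theory. Here the gap is $1-\min\widehat F_k$.

## 4 Consistency of the 1D algorithm

> **Algorithm 1** (CZ). For $k=0,\dots,u-1$:
>
> 1. Complete $G_k=(g_1,\dots,g_k)$ to an orthogonal matrix $(G_k,G_{0k})$.
> 2. Choose a unit vector $w_{k+1}$ that minimizes $F_k$.
> 3. Put $g_{k+1}=G_{0k}w_{k+1}$.
>
> The output is $\mathrm{span}(G_u)$.

Step 2 may allow several choices. We call any admissible sequence of choices a *run*, or a *sample run* if $\widehat F_k$ is used in place of $F_k$.

**Definition 2.** The output is *well defined* at $(M,U)$ if all runs have the same output.

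The next two propositions are the main theorem.

**Proposition 3 (Fisher consistency).** *For all $M>0$ and $U\ge0$, some run has output $\mathcal E$. Hence the output equals $\mathcal E$ whenever it is well defined. It is well defined if and only if $U_k\neq0$ for all $k<u$ in every run.*

**Proposition 4 ($\sqrt n$-consistency).** *Suppose that the output is well defined at $(M,U)$. There are constants $C,\epsilon_0>0$, depending only on $M$ and $U$, such that for $\epsilon\le\epsilon_0$ the basis $\widehat G_u$ from every sample run satisfies*

$$\|P_{\widehat G_u}-P\|\le C\epsilon.\tag{4.1}$$

*In particular, if $\widehat M$ and $\widehat U$ are $\sqrt n$-consistent for $M$ and $U$, then $P_{\widehat G_u}$ is $\sqrt n$-consistent for $P$.*

**Remark 1.** The output is well defined if each stepwise minimizer is unique up to sign, which is the case for which CZ write out their proof of the rate. It is also well defined if $\mathrm{rank}(U)=u$, because $U_k=0$ means $\mathrm{span}(U)\subseteq\mathrm{span}(G_k)$. Ties as such do no harm. For $M=I_3$ and $U=\mathrm{diag}(1,1,0)$, every unit vector of $\mathcal E$ minimizes $F_0$, and (4.1) still holds.

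**Remark 2.** The bound (4.1) is deterministic, so the output inherits any rate of convergence that the inputs have.

## 5 The exceptional cases

### 5.1 An example

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$ and take

$$M=\begin{pmatrix}2&1&0\\1&2&0\\0&0&4\end{pmatrix},\qquad U=6e_1e_1^T.$$

Then $\mathcal E=\mathrm{span}(e_1,e_2)$ and $u=2$. By Propositions 1 and 2 with $k=0$ and $\epsilon=0$, every minimizer of $F_0$ has the form $w=(x,y,0)^T$ with $x^2+y^2=1$. For such vectors,

$$F_0(w)=\tfrac4{15}(1+xy)(1-xy+3y^2)=\tfrac4{15}\{1+y^2(3+3xy-x^2)\}.$$

Since $3+3xy-x^2\ge1/2$, the first direction is $g_1=\pm e_1$. Taking $G_{01}=(e_2,e_3)$ gives $M_1=\mathrm{diag}(2,4)$ and $U_1=0$. Both $g_2=e_2$ and $g_2=e_3$ are then admissible, and the second choice has output $\mathrm{span}(e_1,e_3)\ne\mathcal E$.

The eigenvalues of $M$ are $1,3,4$ and those of $N$ are $4$ and $5\pm\sqrt{10}$, so distinct eigenvalues do not prevent this failure. The example also locates the gap in the original proof. There the strict inequality $\min F_0<1$ is derived from $U\neq0$, and the argument is reused at later steps without a check that $U_k\ne0$.

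One might hope to save the rate by a rule for breaking ties. The next proposition rules this out in every exceptional case.

**Proposition 5.** *Suppose that the output is not well defined at $(M,U)$. Then there are a subspace $\mathcal S\ne\mathcal E$ and nonrandom sequences $\widehat M>0$, $\widehat U\ge0$ with $\epsilon=O(1/n)$ such that, for every $n$, every sample run has output $\mathcal S$.*

### 5.2 A modified algorithm

Algorithm 1 discards the block $G_k^TMG_{0k}$, which in the example records that $e_2$ is linked to $e_1$. To retain it, change the first factor of (3.1) and minimize

$$F_k^*(w)=(w^TM_k^*w)\,(w^TN_k^{-1}w),\qquad M_k^*=(G_{0k}^TM^{-1}G_{0k})^{-1}.\tag{5.1}$$

The sample version again substitutes $\widehat M$ and $\widehat N$.

**Proposition 6.** *Let Algorithm 1 be run with (5.1) in place of (3.1). For all $M>0$ and $U\ge0$, every run has output $\mathcal E$ and the conclusions of Proposition 4 hold.*

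## 6 Conclusion

Both consistency properties of the 1D algorithm come from inequality (3.2). They hold exactly when the population output is well defined, that is, when no run captures $\mathrm{span}(U)$ in fewer than $u$ steps. With the objective function (5.1), they hold for all $M>0$ and $U\ge0$. As in CZ, these results take $u$ as known and each one-dimensional problem as solved globally.

## A Appendix: Proofs

### A.1 Proposition 1

If $v$ is a unit eigenvector of $N_k$ with eigenvalue $\nu$, then $F_k(v)=1-v^TU_kv/\nu$. Over an orthonormal eigenbasis, the numbers $v^TU_kv$ sum to $\mathrm{trace}(U_k)$. So one of them is positive if $U_k\ne0$.

If $U_k=0$, then $N_k=M_k$. Every unit eigenvector gives $F_k=1$, while $F_k\ge1$ everywhere by the Cauchy–Schwarz inequality. ∎

### A.2 Proposition 2

Put

$$a=w^T\widehat M_kw,\quad b=w^T\widehat N_k^{-1}w,\quad y=G_{0k}\widehat N_k^{-1}w,\quad z=Qg,\quad\eta=\epsilon+\|QG_k\|.$$

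The eigenvalues of $\widehat M_k$ and $\widehat N_k$ lie in $[\lambda/2,\,2\|N\|]$. Hence $a\ge\lambda/2$, and $a$, $b$ and $y$ are bounded. These bounds, and the constants in $O(\cdot)$ below, depend only on $M$ and $U$.

The Lagrange condition at $w$ is $b\widehat M_kw+a\widehat N_k^{-1}w=2ab\,w$, where the multiplier is found by taking the inner product with $w$. This condition and the definition of $y$ show that $G_{0k}^T$ annihilates

$$r=b\widehat Mg+ay-2ab\,g\qquad\text{and}\qquad s=\widehat Ny-g.$$

Thus $r$ and $s$ are bounded vectors in $\mathrm{span}(G_k)$, so $Qr$ and $Qs$ are $O(\|QG_k\|)$. Replacing $\widehat M,\widehat N$ by $M,N$ in this display changes $r$ and $s$ by $O(\epsilon)$. Therefore, by (2.1),

$$bMz+aQy-2ab\,z=O(\eta),\qquad MQy-z=O(\eta).$$

Multiply the first relation by $M$ and subtract $a$ times the second. This gives $(bM^2-2abM+aI)z=O(\eta)$ or, on completing the square,

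$$\{b(M-aI)^2+a(1-ab)I\}\,z=O(\eta).$$

Take the inner product with $z$ and drop the nonnegative term $b\|(M-aI)z\|^2$ to get

$$a(1-ab)\|z\|^2\le O(\eta)\|z\|.$$

Since $ab=\widehat F_k(w)$ and $a\ge\lambda/2$, (3.2) follows. ∎

### A.3 Proposition 3

Suppose that $k<u$ and $\mathrm{span}(G_k)\subseteq\mathcal E$, as is true for $k=0$.

If $U_k\ne0$, Propositions 1 and 2 with $\epsilon=0$ give $Qg_{k+1}=0$. Every admissible $g_{k+1}$ therefore lies in $\mathcal E$.

If $U_k=0$, consider $\mathcal V=\{w:G_{0k}w\in\mathcal E\}$, whose dimension $u-k$ is strictly between $0$ and $d-k$. As CZ also observed, $\mathcal V$ reduces $M_k$: for $w\in\mathcal V$,

$$G_{0k}M_kw=(I-G_kG_k^T)MG_{0k}w\in\mathcal E.$$

So $M_k$ has a unit eigenvector in $\mathcal V$ and another in $\mathcal V^\perp$, and both minimize $F_k$ by Proposition 1. Hence $g_{k+1}$ may be chosen either inside or outside $\mathcal E$.

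In both cases the run can continue inside $\mathcal E$, so some run has output $\mathcal E$. If no run meets $U_k=0$, all runs have this output. If some run does, it can be diverted out of $\mathcal E$ at the first such step, and the output is not well defined. ∎

### A.4 Proposition 4

We omit the hats on the vectors and bases of a sample run. We first claim that there are $\delta>0$ and $\epsilon_0\in(0,\lambda/2]$ such that

$$\widehat F_k(w_{k+1})\le1-\delta\quad\text{for all }k<u\text{ in every sample run with }\epsilon\le\epsilon_0.\tag{A1}$$

Otherwise there is a sequence of sample runs with $\epsilon\to0$ and $\liminf\max_k\widehat F_k(w_{k+1})\ge1$. By compactness, pass to a subsequence along which all the $G_{0k}$ and $w_{k+1}$ converge. For each unit vector $w$, the inequality $\widehat F_k(w_{k+1})\le\widehat F_k(w)$ passes to the limit. The limit is therefore a run for $(M,U)$, and it has $\min F_k\ge1$ for some $k<u$. This contradicts Propositions 1 and 3, and so proves (A1).

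Now let $\epsilon\le\epsilon_0$ and put $\eta_k=\epsilon+\|QG_k\|$, so that $\eta_0=\epsilon$. By (3.2) and (A1),

$$\eta_{k+1}\le\eta_k+\|Qg_{k+1}\|\le(1+K/\delta)\,\eta_k.$$

Hence $\|QG_u\|\le(1+K/\delta)^u\epsilon$. Since

$$\|P_{G_u}-P\|^2=2u-2\,\mathrm{trace}(G_u^TPG_u)=2\|QG_u\|^2,$$

(4.1) holds with $C=\sqrt2\,(1+K/\delta)^u$. Finally, if $\epsilon=O_p(n^{-1/2})$, then $\epsilon\le\epsilon_0$ with probability tending to one, and (4.1) gives the stated rate. ∎

### A.5 Proposition 5

Fix a run $g_1,\dots,g_u$ whose output $\mathcal S$ is not $\mathcal E$. We perturb the inputs so that this run is forced. Let $R_j=I-G_jG_j^T$ and $H=\sum_{j=1}^uR_jMR_j$, and choose $c>0$ with $cN-H\ge0$. With $t=1/n$, put

$$\widehat M=M+tH>0,\qquad\widehat U=U+t(cN-H)\ge0.$$

Then $\epsilon=O(1/n)$ and $\widehat N=(1+ct)N$.

Suppose that a sample run has produced $g_1,\dots,g_k$ up to sign, and let $g=G_{0k}w$ be a unit vector. Since $R_jg=g$ for $j\le k$,

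$$g^T\widehat Mg=(1+kt)\,g^TMg+t\sum_{j=k+1}^u(R_jg)^TM(R_jg).$$

The sum vanishes if $g=\pm g_{k+1}$. Otherwise it is positive, because $R_{k+1}g\ne0$. Thus

$$\widehat F_k(w)\ge\frac{1+kt}{1+ct}\,F_k(w)\ge\frac{1+kt}{1+ct}\,\min F_k,$$

with equality throughout exactly when $g=\pm g_{k+1}$. By induction, every sample run produces $g_1,\dots,g_u$ up to sign. ∎

### A.6 Proposition 6

Let $W=MG_k(G_k^TMG_k)^{-1}G_k^TM\ge0$, with $W=0$ if $k=0$. The formula for the inverse of a partitioned matrix gives $M_k^*=M_k-W_k$. Hence $N_k-M_k^*=U_k+W_k\ge0$.

If this matrix were zero, then $UG_{0k}=0$ and $G_k^TMG_{0k}=0$. The subspace $\mathrm{span}(G_k)$ would then contain $\mathrm{span}(U)$ and reduce $M$, which is impossible for $k<u$. The argument of Section A.1, with $U_k+W_k$ in place of $U_k$, therefore gives

$$\min F_k^*<1\quad\text{for every }G_k\text{ with }k<u.\tag{A2}$$

Next let $\widehat W$ be defined like $W$, from $\widehat M$. In Section A.2, replace $\widehat M$ by $\widehat M-\widehat W$ in $a$, in the Lagrange condition and in $r$. The bounds on $a$ are unchanged, because the eigenvalues of $\widehat M_k^*$ lie between the extreme eigenvalues of $\widehat M$. The matrix $\widehat W$ is bounded, and the only new term in $Qr$ is $-bQ\widehat Wg$. That term is $O(\eta)$, since

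$$Q\widehat MG_k=MQG_k+Q(\widehat M-M)G_k=O(\eta).$$

So (3.2) holds for $\widehat F_k^*$.

Section A.4 now applies, with (A2) supplying the contradiction that proves (A1). This yields the conclusions of Proposition 4, and the case $\epsilon=0$ of (4.1) shows that every run has output $\mathcal E$. ∎
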